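# Estimating a unimodal density from private or compressed observations: the price of an unknown mode

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate, with $\mathbb L^1$ loss, a decreasing or unimodal density bounded by $H$ on an interval of length $L$, where $HL\ge2$. With $n$ direct observations, Birgé showed that both minimax risks are of order $(S/n)^{1/3}$, where $S=\log(HL+1)$. We suppose that each observation is released once, either under $\alpha$-local differential privacy or as a message of $b$ bits, public randomness being allowed. We find the minimax risks up to universal constants for all $n$, $\alpha$ and $b$, with and without sequential interaction. The two classes no longer behave alike. For $\alpha\le1$ and without interaction, the risks are of orders $1\wedge(S^2/n\alpha^2)^{1/4}$ and $1\wedge(S^3/n\alpha^2)^{1/4}$, respectively. For every $\alpha$ and $b$, two rounds of data collection remove the gap.

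## 1. Introduction

Let $\Theta_1$ be the set of nonincreasing densities on $[0,L)$ bounded by $H$, and let $\Theta_2$ be the set of unimodal ones, with arbitrary mode. No smoothness is required, and the loss is $\|\hat f-f\|=\int|\hat f-f|$. By scaling we take $L=1$. Throughout, $H\ge2$ and $S=\log(H+1)$.

Birgé (1987a) proved, under mild restrictions, that both minimax risks are of order $(S/n)^{1/3}$. Thus the order restriction replaces the factor $H$ of the bounded variation class by its logarithm, and it does so whether or not the mode is known. Birgé (1997) later showed that ignorance of the mode adds only $O(n^{-1/2})$ to the risk of the Grenander estimator. We shall determine how far these conclusions extend when the observations are not seen directly.

Each of $n$ holders has one of the i.i.d. variables $X_1,\dots,X_n$ and releases a message $Z_i$ through a Markov kernel, called a channel. One of the following constraints is fixed, and the channels satisfying it are called *admissible*.

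- *Privacy:* $Q(\cdot|x)\le e^\alpha Q(\cdot|x')$ for all $x,x'$, where $\alpha>0$. We then put $\tau=(e^\alpha-1)(1-e^{-\alpha})$.
- *Compression:* the message takes at most $2^b$ values, where $b\ge1$ is an integer. We then put $\tau=2^b$.

In a *sequential* protocol, the $i$th channel may depend on $Z_1,\dots,Z_{i-1}$ and on a public random variable $W$ independent of the data. In a *noninteractive* protocol it depends only on $i$ and $W$. A *two-round* protocol has two groups of holders, and the channels of the second group may also depend on the messages of the first. Estimators are functions of $(W,Z_1,\dots,Z_n)$. Minimizing the maximal risk over $\Theta_j$ with respect to both protocol and estimator gives
$$R^{(j)}_{\rm seq}\le R^{(j)}_{\rm two}\le R^{(j)}_{\rm non}.$$

For $A\ge1$ define
$$\Phi_A(\varepsilon)=\frac S{\varepsilon^3}\left[1+\frac A{\log(1+\tau\varepsilon/S)}\right],\qquad \rho(A)=1\wedge\Phi_A^{-1}(n).\tag{1.1}$$
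The letters $c,C$ denote positive universal constants, and $\asymp$ means equality up to such constants. Our main result is that, for all $n\ge1$, $H\ge2$ and either constraint,
$$R^{(1)}_{\rm seq}\asymp R^{(1)}_{\rm non}\asymp R^{(2)}_{\rm seq}\asymp R^{(2)}_{\rm two}\asymp\rho(1),\qquad\text{whereas}\qquad R^{(2)}_{\rm non}\asymp\rho(S).\tag{1.2}$$
When $\tau\le2$, which covers $\alpha\le1$ and $b=1$, we have
$$\rho(1)\asymp1\wedge\Big(\frac{S^2}{n\tau}\Big)^{1/4},\qquad \rho(S)\asymp1\wedge\Big(\frac{S^3}{n\tau}\Big)^{1/4}.\tag{1.3}$$
A fixed small risk over $\Theta_2$ therefore requires a number of observations of order $S$ if they are seen directly, $S^2$ if they are reduced to one bit in two rounds, and $S^3$ if they are reduced to one bit in a single round. Measured in bits per observation, the gap can be exponential (Remark 2). For $\tau\le2$ we also find the cost of choosing a noninteractive protocol without knowing $H$.

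Constrained estimation over smoothness classes was studied by Duchi, Jordan and Wainwright (2018), Butucea et al. (2020), Barnes, Han and Özgür (2020), Acharya et al. (2021) and Liu, Chang and Hu (2026). The exponent $1/4$ in (1.3) is the familiar one for smoothness one. In those density problems, interaction improves the rates by at most logarithmic factors, and often not at all. Diakonikolas et al. (2017) studied the total communication needed to learn discrete monotone distributions and histograms.

Interaction is known to help for quadratic functionals [Butucea, Rohde and Steinberger (2023)] and for sparse means [Acharya et al. (2022)]. The closest phenomenon concerns private quantiles on $B$ points. There, order $\log B$ observations suffice with interaction, while order $\log^2B$ are needed without it [Edmonds, Nikolov and Ullman (2020), Aamand et al. (2025)]. A bound of order $S^2$ cannot separate our two risks. To our knowledge, the cubic bound, its extension (1.1) to all $\alpha$ and $b$, and the sufficiency of two rounds are new.

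Section 2 gives the lower bounds. A peaked density has about $S$ relevant scales. If the mode is known, a holder knows which scale matters at his own position. Otherwise he must serve all of them, and a martingale inequality shows that they share one budget of information. Section 3 gives matching protocols, and Section 4 treats unknown $H$. The proofs of the propositions are deferred to the Appendix.

## 2. Lower bounds for the risk

We use the two kinds of steps of Birgé (1987a), but place them on dyadic intervals and let the mode move. Let $p=\lfloor\log_2H\rfloor$, so that $S/2\le p\le2S$. Let $r$ be a power of two and put $k=pr$.

Fix $m\in[0,1/2)$. For $2\le\ell\le p+1$, take the dyadic interval of length $2^{-\ell}$ containing $m$, shift it to the right by $2\cdot2^{-\ell}$, and call the result $B_\ell$. These intervals lie in $(m,1)$, and $B_{\ell+1}$ lies to the left of $B_\ell$. Cutting each of them into $r$ equal parts gives a family $\mathcal I(m)$ of $k$ disjoint dyadic intervals.

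Let $c_I$ be the midpoint of $I$. Let $\chi_I$ equal $1$ on the left half of $I$, $-1$ on the right half, and $0$ elsewhere. For $\omega\in\{0,1\}^{\mathcal I(m)}$ put
$$f_\omega=\frac34+\frac14\sum_{I\in\mathcal I(m)}h_I\Big(1_{[m,c_I)}-\frac{\omega_I}2\chi_I\Big),\qquad h_I=\frac1{k(c_I-m)}.$$
Each summand has integral $1/k$, vanishes to the left of $m$, and is nonnegative and nonincreasing on $[m,1)$. For $I\subset B_\ell$ we have $2^{-\ell}\le c_I-m\le3\cdot2^{-\ell}$. Hence $f_\omega\le3/4+2^{p-1}\le H$. So $f_\omega\in\Theta_2$, and $f_\omega\in\Theta_1$ if $m=0$.

Let $\omega^I$ be $\omega$ with the coordinate $I$ changed. Then $f_\omega-f_{\omega^I}=\pm\psi_I$, where $\psi_I=h_I\chi_I/8$ and
$$\frac1{24kr}\le\|\psi_I\|\le\frac1{8kr}.\tag{2.1}$$
Moreover,
$$f_\omega\ge\frac12+\frac\mu{24},\qquad\text{where }\ \mu=\frac1k\sum_{I\in\mathcal I(m)}\frac{1_I}{|I|}.\tag{2.2}$$
On $B_\ell$ with $\ell\ge3$, this follows by keeping the $r$ summands attached to $B_{\ell-1}$. Elsewhere the constant $3/4$ suffices.

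For a channel $Q$, write $Qf$ for the law of the message and $\kappa_I$ for the Kullback–Leibler divergence of $Qf_\omega$ from $Qf_{\omega^I}$.

**Proposition 1.** *Let $Q$ be admissible. For all $m$ and $\omega$,*
$$\sum_{I\in\mathcal I(m)}\kappa_I\le\frac3{8r^2}\min\Big(1,\frac\tau k\Big).\tag{2.3}$$
*If $m$ is uniform on $[0,1/2)$ and $Q$ does not depend on $m$, then also*
$$\mathbb E_m\max_\omega\sum_{I\in\mathcal I(m)}\kappa_I\le\frac3{pr^2}\log\Big(1+\frac\tau k\Big).\tag{2.4}$$

Inequalities like (2.3), and their use for sequential protocols, are known [Barnes, Han and Özgür (2020), Acharya et al. (2020)]. The separation in (1.2) comes from (2.4).

**Theorem 1.** *For $n\ge1$, $H\ge2$ and either constraint,*
$$R^{(2)}_{\rm seq}\ge R^{(1)}_{\rm seq}\ge\rho(1)/768,\qquad R^{(2)}_{\rm non}\ge\rho(S)/768.$$
*The last bound holds even if a mode is disclosed to the statistician after the messages have been collected.*

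*Proof.* In the sequential case take $m=0$ and $A=1$. In the noninteractive case take $m$ uniform and $A=S$. Given $m$, let $\omega$ be uniform.

Let $\mathbb P_\omega$ be the law of $(W,Z_1,\dots,Z_n)$. Let $\mathcal K$ be the divergence of $\mathbb P_\omega$ from $\mathbb P_{\omega^I}$, averaged over $m$, $\omega$ and $I$. For fixed $m$, the lemma of Assouad (1983) bounds the Bayes risk below by
$$\frac12\sum_I\|\psi_I\|\,\mathbb E_\omega\big[1-{\rm TV}(\mathbb P_\omega,\mathbb P_{\omega^I})\big].$$
By (2.1) and the inequalities of Pinsker and Jensen, every estimator, even one depending on $m$, has Bayes risk at least
$$\frac1{48r}\Big(1-\sqrt{\mathcal K/2}\Big).\tag{2.5}$$

Write $\rho=\rho(A)$ and $\Lambda=\log(1+\tau\rho/S)$, and choose $r$ with $4/\rho\le r<8/\rho$. Then $k\ge S/\rho$, so that $\log(1+\tau/k)\le\Lambda$.

By the chain rule, the divergence of $\mathbb P_\omega$ from $\mathbb P_{\omega^I}$ is the sum over the holders of the $\mathbb P_\omega$-expectations of the $\kappa_I$ of their channels. As $\mathbb P_\omega$ does not depend on $I$, we may sum over $I$ inside these expectations and apply (2.3). In the noninteractive case the channels are independent of $m$, so (2.4) applies as well. In both cases,
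$$\mathcal K\le\frac{6n}{kr^2}\min\Big(1,\frac\Lambda A\Big).$$
Since $n\le\Phi_A(\rho)\le2S\rho^{-3}/\min(1,\Lambda/A)$, we get $\mathcal K\le24/(\rho r)^3<1/2$. Thus (2.5) is at least $1/(96r)\ge\rho/768$. □

## 3. Upper bounds for the risk

Let $r\ge4$ be a power of two. Put $\bar p=\lceil\log_2H\rceil$ and $\bar k=7r\bar p$, and note that $S/2\le\bar p\le3S$. We write $F(I)=\int_If$. The protocols combine a family of partitions, a way of encoding an observation, and a rule for locating the mode.

*The partitions.* These are dyadic versions of the geometric partitions of Birgé (1987a, b). A *cell of level* $\ell$ is a dyadic interval of length $2^{-\ell}/r$. Let $Y=\{i2^{-\bar p}:0\le i<2^{\bar p}\}$. For $y\in Y$, start from the $r$ cells of level $0$, and repeatedly bisect every cell of level $\ell<\bar p$ whose distance to $y$ is less than $2^{-\ell}$. Call the final partition $\Pi(y)$.

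At most $2r+1$ cells are bisected at each level. So at most $6r$ cells of each level occur in the construction, and $\Pi(y)$ has at most $\bar k$ members.

**Proposition 2.** *Let $f\in\Theta_2$ have mode $m$, and let $\bar f$ be obtained by averaging $f$ over the cells of $\Pi(y)$, or of a finer partition into intervals. For $0<T\le H$,*
$$\|f-\bar f\|\le2\int(f-T)_++\frac{2+T|y-m|}r.\tag{3.1}$$
*In particular, $\|f-\bar f\|\le3/r$ if $|y-m|\le2^{-\bar p}$.*

*The encoding.* We combine random hashing with randomized response, as do Bassily and Smith (2015) and Wang et al. (2017), and reserve some bits for finer scales.

Under compression put $\beta=b$, $K=2^\beta$ and $\theta=1$. Under privacy put
$$\beta=\max(1,\lfloor\alpha/\log2\rfloor),\qquad K=2^\beta,\qquad\theta=\frac{e^\alpha-1}{e^\alpha-1+K}.$$
Consider the channel which transmits a word of $\{0,1\}^\beta$ with probability $\theta$ and otherwise replaces it by a uniform word. It is admissible. Treating $\alpha<\log2$ and $\alpha\ge\log2$ separately, one finds that
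$$\tau\le18K\theta^2,\qquad\text{and}\qquad\theta\ge1/3\ \text{ if }K\ge4.\tag{3.2}$$

Choose a partition of $[0,1)$ into dyadic intervals, called *roots*, and an integer $0\le w<\beta$. Put $M=2^{\beta-w}$. For $x$ in a root $J$, let $e(x)$ be the word made of $\beta-w$ zeros followed by the first $w$ binary digits of the relative position of $x$ in $J$.

Each holder has his own public table of independent uniform words $\gamma(J)$, indexed by the dyadic intervals. If his observation $X$ lies in the root $J$, he sends $\gamma(J)\oplus e(X)$ through the channel above, where $\oplus$ is addition modulo 2.

Let $I$ be obtained from a root $J$ by $i\le w$ bisections. Let $A_I$ be the set of words whose first $\beta-w+i$ bits agree with those of $\gamma(J)\oplus e(x)$ for $x\in I$. Let $A_I'$ be the same set with the first bit changed. From the message $Z$ we compute
$$\xi_I=\theta^{-1}\big[1_{A_I}(Z)-1_{A'_I}(Z)\big].$$

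**Proposition 3.** *We have $\mathbb E\xi_I=F(I)$. If $\mathcal C$ is a family of disjoint intervals of this kind, contained in at most $a$ roots, then for all signs $s_I$ and $0\le t\le1$,*
$$\log\mathbb E\exp\Big(t\theta\sum_{I\in\mathcal C}s_I\big(\xi_I-F(I)\big)\Big)\le t^2\Big(\sum_{I\in\mathcal C}F(I)+\frac{4a}M\Big).\tag{3.3}$$

*Locating the mode.* When $\tau$ is large, the first of two rounds can use only $O(Sr^3)$ holders. This does not allow a union bound over all dyadic intervals with separate holders for each scale. We test whole chains of intervals instead.

**Proposition 4.** *There is a noninteractive protocol with at most $CSr^3/\theta^2$ holders that returns a point $\hat y\in Y$ with the following property. For every $f\in\Theta_2$, the average $\bar f$ over $\Pi(\hat y)$ satisfies $\mathbb E\|f-\bar f\|\le29/r$.*

**Theorem 2.** *For $n\ge1$, $H\ge2$ and either constraint,*
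$$R^{(1)}_{\rm non}\le C\rho(1),\qquad R^{(2)}_{\rm two}\le C\rho(1),\qquad R^{(2)}_{\rm non}\le C\rho(S).$$

*Proof.* We show that $C_0\Phi_A(1/r)$ holders suffice for a risk of at most $45/r$. Here $C_0\ge1$ is universal, $A=1$ in the first two cases, and $A=S$ in the third. This proves the theorem, because $\Phi_A(u\varepsilon)\le u^{-3}\Phi_A(\varepsilon)$ for $u\ge1$. Indeed, we may take the largest $r$ with $1/r\ge C_0^{1/3}\rho(A)$. If there is no such $r\ge4$, then $\rho(A)\ge c$ and the trivial bound $2$ suffices.

Put
$$v=1+\bar k/M,\qquad n_0=\lceil\bar kr^2v/\theta^2\rceil,\qquad\Lambda=\log(1+\tau/(rS)).$$
By (3.2) and $\Lambda\le\tau/(rS)$,
$$n_0\le CSr^3\ \text{ if }M\ge\bar k,\qquad n_0\le\frac{CS^2r^4}\tau\le\frac{CSr^3}\Lambda\ \text{ if }M=K<\bar k.\tag{3.4}$$
We shall meet families of at most $e^{2\bar k}$ variables $U$ satisfying $\log\mathbb Ee^{tU}\le14n_0vt^2$ for $0\le t\le1$. Taking $t=\theta/(rv)$ in the usual maximal inequality gives
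$$\frac{\mathbb E\max U}{\theta n_0}\le\frac{2\bar k/t+14n_0vt}{\theta n_0}\le\frac{16}r.\tag{3.5}$$

(a) *Decreasing densities.* Take the cells of $\Pi(0)$ as roots, with $w=0$. Let $\hat F(I)$ be the mean of $\xi_I$ over $n_0$ holders. The sum $\sum_I|\hat F(I)-F(I)|$ is a maximum over signs, so by (3.3) and (3.5) its expectation is at most $16/r$. By Proposition 2, the histogram with heights $\hat F(I)/|I|$ has risk at most $19/r$. By (3.4), $n_0\le C\Phi_1(1/r)$.

(b) *Two rounds.* Apply Proposition 4, and then (a) with $\Pi(\hat y)$ and new holders. The risk is at most $(29+16)/r$. The first round uses at most $Cn_0$ holders.

(c) *Unimodal densities without interaction.* If $K<\bar k$, take $w=0$. Otherwise take the largest $w$ for which $M\ge\bar k$. Cover the levels $0,\dots,\bar p$ by $G=\lceil(\bar p+1)/(w+1)\rceil$ consecutive blocks of $w+1$ levels. Assign $n_0$ holders to each block, their roots being all the cells of its first level. [For $w=0$ this is the allocation used for range queries by Cormode, Kulkarni and Srivastava (2019).] Averaging within each group defines $\hat F(I)$ for every cell of level at most $\bar p$.

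If $K\ge\bar k$, then $\Lambda\le\log(1+CK/\bar k)\le C(w+1)$, so $G\le C(1+S/\Lambda)$. If $K<\bar k$, then $G\le CS$. In both cases (3.4) gives $Gn_0\le C\Phi_S(1/r)$.

Let $\Pi(y,y')$ be the common refinement of $\Pi(y)$ and $\Pi(y')$. In the manner of Yatracos (1985), define
$$\Gamma(g)=\max_{y,y'\in Y}\sum_{I\in\Pi(y,y')}\Big|\hat F(I)-\int_Ig\Big|.$$
Choose $\hat f$ in a countable dense subset of $\Theta_2$ so that $\Gamma(\hat f)\le\inf_{\Theta_2}\Gamma+1/r$. Proposition 2, applied with grid points $y,y'$ next to the modes of $f$ and $\hat f$, gives
$$\|\hat f-f\|\le6/r+\Gamma(\hat f)+\Gamma(f)\le7/r+2\Gamma(f).$$

Now $\theta n_0\Gamma(f)$ is the maximum of at most $2^{2\bar p+2\bar k}\le e^{2\bar k}$ variables $U$, indexed by $y$, $y'$ and the signs. The cells of $\Pi(y,y')$ belonging to one block lie in at most $12r$ roots, and the masses of all the cells add up to one. Summing (3.3) over the independent holders gives
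$$\log\mathbb Ee^{tU}\le n_0t^2(1+48rG/M)\le14n_0vt^2.$$
Hence $\mathbb E\Gamma(f)\le16/r$, and the risk is at most $39/r$. □

Theorems 1 and 2 prove (1.2).

## 4. When the bound is not known in advance

Birgé (1987a) stresses that $S$ is unknown in practice. For a noninteractive protocol this has a cost that no choice of estimator can remove. Given a protocol $\pi$, let $R(\pi,H)$ be the minimax risk over $\Theta_2$ among estimators based on $\pi$. These estimators may depend on $H$.

**Theorem 3.** *Suppose that $\tau\le2$ and $N=n\tau\ge2$. Then, the infimum being over noninteractive protocols,*
$$\inf_\pi\ \sup_{H\ge2}\ \frac{R(\pi,H)}{1\wedge(S^3/N)^{1/4}}\asymp(\log N)^{1/4}.$$

The proof is in the Appendix. Widely different values of $S$ involve disjoint sets of scales, and these again share one budget.

## 5. Further remarks

**Remark 1.** The rates have the closed forms
$$\rho(1)\asymp1\wedge\left[\Big(\frac Sn\Big)^{1/3}+\Big(\frac{S^2}{n\tau}\Big)^{1/4}\right],$$
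$$\rho(S)\asymp1\wedge\left[\Big(\frac Sn\Big)^{1/3}+\Big(\frac{S^3}{n\tau}\Big)^{1/4}+\Big(\frac{S^2}{n\log(e+\tau^3/(nS))}\Big)^{1/3}\right].$$
The first follows from $1+1/\log(1+x)\asymp1+1/x$. For the second, equate each of the two terms of $\Phi_S$ to $n$. With $x=\tau\varepsilon/S$ and $u=\tau^3/(nS)$, the second equation reads $x^3\log(1+x)=u$. Its solution is $x\asymp u^{1/4}+(u/\log(e+u))^{1/3}$.

**Remark 2.** Consider a sequence of problems with $S/n\to0$, and put $k_n=(nS^2)^{1/3}$. By (1.1), $\rho(A)=O((S/n)^{1/3})$ if and only if
$$\liminf A^{-1}\log(1+\tau/k_n)>0.$$
This says exactly when Birgé's order of risk survives. For example, let $n$ be of order $S^2$, with $S\to\infty$. For decreasing densities, or with two rounds, $\frac43\log_2S+O(1)$ bits per observation are necessary and sufficient. For unimodal densities without interaction, the number required is of order $S$. The requirement thus rises from order $\log\log(HL)$ to order $\log(HL)$, and the same is true of the privacy parameter $\alpha$.

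**Remark 3.** Under privacy, the upper bounds need no public randomness. Each holder can draw his own table and append it to his message.

## 6. Conclusion

For $HL\ge2$, an unknown mode multiplies the second term of the sample size (1.1) by a factor of order $\log(HL)$ when the data are collected in one round. With two rounds it costs only a constant. We have not optimized the constants, and we have not treated values of $HL$ close to one or protocols in which a holder speaks more than once.

## Appendix

Let $X$ have a density $g$, let $Z$ be its image through an admissible channel, and let $\nu=Qg$.

**Lemma A.1.** *The law of $(X,Z)$ has a density $q(x,z)$ with respect to $g(x)\,dx\,d\nu(z)$. For $\nu$-almost every $z$, the function $q(\cdot,z)$ is essentially bounded and $\int qg\,dx=1$. Moreover,*
$$\iint(q-1)^2g\,dx\,d\nu\le\tau.$$

*Proof.* Under compression, $q=Q(z|x)/\nu(z)\le1/\nu(z)$, whence $\iint q^2g\,dx\,d\nu\le2^b$. Under privacy, $e^{-\alpha}\nu\le Q(\cdot|x)\le e^\alpha\nu$, so $q$ exists and lies in $[e^{-\alpha},e^\alpha]$. It remains to integrate the inequality $(e^\alpha-q)(q-e^{-\alpha})\ge0$. □

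For an interval $I$, define the following functions of $z$:
$$q_I=\frac1{|I|}\int_Iq\,dx,\qquad\Delta_I=\frac1{|I|}\int q\chi_I\,dx.$$

**Lemma A.2.** *Take $g=1$. For $k\ge1$, summing over all dyadic intervals,*
$$\sum_I|I|\int\frac{\Delta_I^2}{k+q_I}\,d\nu\le4\log\Big(1+\frac\tau k\Big).$$

*Proof.* Let $\varphi(u)=(k+u)\log(k+u)$. The means of $q$ over the two halves of $I$ are $q_I\pm\Delta_I$. Since $\varphi''(u)=1/(k+u)$ is convex,
$$\frac{\varphi(q_I+\Delta_I)+\varphi(q_I-\Delta_I)}2-\varphi(q_I)\ge\frac{\Delta_I^2}{2(k+q_I)}.$$
Multiply by $|I|$ and sum over all intervals down to a given depth. The left side telescopes, and by Jensen's inequality it is at most $\int\varphi(q)\,dx-\varphi(1)$.

Next, $\varphi(q)-\varphi(1)\le(q-1)\varphi'(q)$ and $\int(q-1)\,dx=0$. So the sum in the lemma is at most $2E$, where
$$E=\iint(q-1)\log(1+q/k)\,dx\,d\nu.$$
We bound $E$ in two ways, using Lemma A.1. Subtracting the constant $\log(1+1/k)$ from the logarithm, which is $1/k$-Lipschitz in $q$, gives $E\le\tau/k$. Jensen's inequality for the probability $q\,dx\,d\nu$ gives
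$$E\le\iint q\log(1+q/k)\,dx\,d\nu\le\log\Big(1+\frac{1+\tau}k\Big).$$
Using the first bound if $\tau\le k$ and the second otherwise, we get $E\le2\log(1+\tau/k)$. □

**Proof of Proposition 1.** We bound $\kappa_I$ by the corresponding $\chi^2$ divergence. Data processing, (2.1) and (2.2) give
$$\kappa_I\le\int\frac{\psi_I^2}{f_{\omega^I}}\le24k\|\psi_I\|^2\le\frac3{8kr^2}.$$
Now apply Lemma A.1 with $g=\mu$. Then $Qf_{\omega^I}\ge\nu/24$, and the signed measure $Q\psi_I$ has density $\|\psi_I\|\Delta_I$ with respect to $\nu$. Since $\Delta_I^2\le|I|^{-1}\int_I(q-1)^2dx$,
$$\sum_I\kappa_I\le\frac{24}{(8kr)^2}\sum_I\int\Delta_I^2\,d\nu\le\frac{3\tau}{8kr^2}.$$
These two bounds prove (2.3).

For (2.4) take $g=1$, so that $q$ does not depend on $m$. By (2.2), the density of $Qf_{\omega^I}$ with respect to $\nu$ is at least $1/2+q_I/(24k)\ge(k+q_I)/(24k)$. Hence, for every $\omega$,
$$\kappa_I\le\frac3{8kr^2}\int\frac{\Delta_I^2}{k+q_I}\,d\nu.\tag{A.1}$$
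A given dyadic interval $I$ can belong to $\mathcal I(m)$ only if $m$ lies in one particular interval of length $r|I|$. Therefore
$$\mathbb P\big(I\in\mathcal I(m)\big)\le2r|I|.\tag{A.2}$$
Combining (A.1), (A.2) and Lemma A.2 gives the bound $3\log(1+\tau/k)/(kr)$, which is (2.4). □

**Proof of Proposition 2.** Write $f=(f-T)_++\int_0^T1_{J_t}\,dt$, where $J_t=\{f>t\}$. The first term contributes at most $2\int(f-T)_+$ to the error.

Up to a null set, $J_t$ is empty or is an interval whose closure contains $m$. Averaging alters its indicator only on the cells containing its two endpoints, and the error on such a cell is at most half its length. By construction, the cell containing a point $x$ has length at most $\max(|x-y|,1/H)/r$. The error for $1_{J_t}$ is thus at most $(|J_t|+|y-m|+1/H)/r$. Integrating in $t$, with $\int|J_t|\,dt=1$, gives (3.1). For the last assertion take $T=H$. □

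**Proof of Proposition 3.** For a root $J$ put $\zeta_J=\theta\sum_{I\in\mathcal C,\,I\subset J}s_I\xi_I$. The sets $A_I$ and $A_I'$ occurring in this sum are pairwise disjoint. Thus $\zeta_J$ is a function of the word $Z\oplus\gamma(J)$, with values in $\{-1,0,1\}$. It changes sign when the first bit is changed, and it is nonzero on at most a fraction $2/M$ of the words.

Let $J_0$ be the root containing $X$. Given $X$, $Z$ and $\gamma(J_0)$, the words $Z\oplus\gamma(J)$ for $J\ne J_0$ are independent and uniform. The corresponding $\zeta_J$ are therefore conditionally independent and centered, with Laplace transforms at most
$$1+\frac2M(\cosh t-1)\le e^{2t^2/M}.$$
At most $a$ of them are not identically zero.

If the channel replaces the word, then $Z\oplus\gamma(J_0)$ is uniform. Otherwise $\zeta_{J_0}=\sum_{\mathcal C}s_I1_I(X)$. Consequently
$$\mathbb E\zeta_{J_0}=\theta\sum_{\mathcal C}s_IF(I),\qquad\mathbb E\zeta_{J_0}^2\le\sum_{\mathcal C}F(I)+\frac2M.$$
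Taking $\mathcal C=\{I\}$ shows that $\xi_I$ is unbiased. Finally, $e^u\le1+u+u^2$ for $|u|\le1$, so $\log\mathbb Ee^{t(\zeta_{J_0}-\mathbb E\zeta_{J_0})}\le t^2\mathbb E\zeta_{J_0}^2$. Adding the contributions of all the roots gives (3.3). □

**Proof of Proposition 4.** Put $\eta=1/r$ and $D=\bar p+\log_2r$. A dyadic interval of length $2^{-d}$ is said to have depth $d$. To each depth $1\le d\le D$ assign
$$n_1=\lceil4r^2\theta^{-2}\log(16r^2)\rceil$$
holders, with $w=0$ and the intervals of that depth as roots. Then $Dn_1\le CSr^3/\theta^2$.

*Mark* an interval $I$ if the mean of its $\xi_I$ is at least $2\eta$, and always mark $[0,1)$. Call $I$ *light* if $F(I)<\eta$. Marks at different depths are independent. Since $|\xi_I|\le1/\theta$, Hoeffding's inequality shows that a light interval is marked with probability at most $\delta^2$, where $\delta=1/(16r^2)$. The same bound holds for the probability that an interval of mass at least $3\eta$ is unmarked.

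Call an interval $I$ of depth $d\le D$ *certified* if, for every $1\le s\le d+1$, at least half of the $s$ shortest dyadic intervals containing $I$ are marked. Testing every final segment of a path is an idea from the theory of tree codes [Schulman (1996)]. The interval $[0,1)$ is certified. Let $\hat I$ be a deepest certified interval, and obtain $\hat y$ by rounding its left endpoint down to $Y$.

Let $I^*$ be a deepest dyadic interval of mass at least $3\eta$, and let $d^*$ be its depth. It exists because $r\ge4$, and $d^*<D$ because $H2^{-D}\le\eta$. We exclude two events.

The first is that $I^*$ is not certified. Its probability is at most $\sum_{s\ge1}(2\delta)^s\le1/(2r)$.

The second is that some certified interval $I$ is contained in a light interval of depth $d^*$. Let $s\ge1$ be the number of light dyadic intervals containing $I$. These are the $s$ shortest ones, so at least half of them are marked. For a given $I$ this has probability at most $(2\delta)^s$. The shortest nonlight interval containing $I$ has depth between $d^*-s$ and $d^*-1$, and each depth has at most $r$ nonlight intervals. So for a given $s$ there are at most $sr2^s$ choices of $I$. The second event therefore has probability at most
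$$r\sum_{s\ge1}s(4\delta)^s\le\frac1{2r}.$$

Outside these two events, $\hat I$ lies in an interval of length $u=2^{-d^*}$ and mass at least $\eta$. That interval contains a point $x\ne m$ with $f(x)\ge\eta/u$, where $m$ is a mode of $f$. Unimodality forces $|x-m|\le u/\eta$. Thus $|\hat y-m|\le2u/\eta+1/H$. With $T=\min(H,6\eta/u)$ we get $T|\hat y-m|\le13$.

If $T=H$, then $(f-T)_+=0$. If $T<H$, the interval $\{f>T\}$ contains no dyadic interval of depth $d^*+1$, since these all have mass less than $3\eta$. It therefore meets at most two of them, and $\int(f-T)_+\le6\eta$. Now (3.1) gives $\|f-\bar f\|\le27/r$. On the excluded events, of total probability at most $1/r$, the error is at most $2$. □

**Proof of Theorem 3.** *Lower bound.* By Theorem 1 and (1.3), we may assume that $N$ exceeds a universal constant. Fix $\pi$. For the channel of holder $i$, define $\nu_i$ and $\Delta_{i,I}$ as above with $g=1$, and put
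$$E_d=\sum_{i=1}^n\mathbb E_W\sum_{|I|=2^{-d}}|I|\int\Delta_{i,I}^2\,d\nu_i.$$
Parseval's identity for the Haar system and Lemma A.1 give $\sum_dE_d\le N$.

Let $p$ run through the powers of $4$ in $[2\log_2N,N^{1/4}]$. There are $J\asymp\log N$ of them, and the ranges $(p/2,2p]$ are disjoint. So one of them satisfies
$$\sum_{p/2<d\le2p}E_d\le N/J.$$
Take $H=2^p$, and let $r$ be the least power of two with $p^3r^4\ge3N/J$. Then $r\asymp(N/(Jp^3))^{1/4}$ and $\log_2r\le p/2$.

Use the construction of Section 2 with $m$ uniform, and keep in Assouad's bound only the $k/2$ intervals lying in the $B_\ell$ with $\ell>p/2+1$. Their depths belong to $(p/2,2p]$. By (A.1) and (A.2), their average divergence is at most
$$\frac2k\cdot\frac3{8k^2r^2}\cdot2r\cdot\frac NJ=\frac{3N}{2Jp^3r^4}\le\frac12.$$
As in (2.5), $R(\pi,H)\ge1/(192r)\ge c(S^3\log N/N)^{1/4}$.

*Upper bound.* Here $K=2$. Put $a=\lceil\log_2N\rceil$. To each depth $1\le d\le a+3N$ assign
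$$\left\lfloor\frac n{4a\max(1,d-a)}\right\rfloor$$
holders, with $w=0$ and the intervals of that depth as roots. This uses at most $n$ holders and does not involve $H$.

Given $H$, let $r\ge4$ be the largest power of two with $C_1S^3r^4\log N\le N$, where $C_1$ is a large universal constant. If there is none, the trivial bound $2$ suffices. Otherwise $\log_2r\le a$ and $\bar p\le3N$, so each of the levels $0,\dots,\bar p$ of Section 3 has at least $\lfloor n/(4a\bar p)\rfloor$ holders. By (3.4), this is at least $n_0$ when $C_1$ is large enough. The estimator of part (c) of the proof of Theorem 2 then has risk at most $39/r\le C(S^3\log N/N)^{1/4}$. □
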